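# 2-Lattice Polyhedra: Duality by a Single Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Llewellyn and Vande Vate proved two duality theorems for 2-lattice polyhedra, a class that contains the fractional matroid matching polytopes. The first equates the largest sum of components of a vector in the polyhedron with the least capacity of a cover. The second, for matching 2-lattice polyhedra, recovers the dominant cover from the closures of the maximum vectors, or of the extreme ones alone. We give short, self-contained proofs of both in their original generality. The first follows from moving a little weight between two components of a least infeasible vector, with no appeal to linear programming duality or half-integrality. The second follows from the first, with no appeal to matroid intersection. We also show that the description of the larger flat by all maximum vectors extends to every 2-lattice polyhedron that has a cover, whereas the description by extreme ones does not.

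## 1 Introduction

This paper revisits the duality theory of 2-lattice polyhedra. These polyhedra come from Vande Vate's relaxation of matroid matching [14] and are a variant of the lattice polyhedra of Hoffman and Schwartz [9]. Their constraints are indexed by the members of a lattice, called flats, and have coefficients 0, 1 and 2.

Chang, Llewellyn and Vande Vate [1] showed that the maximum sum of components over such a polyhedron is always certified by just two flats, which form a "cover". This min-max formula generalizes those for fractional matching and for the intersection of two polymatroids [3]. For the subclass of matching 2-lattice polyhedra they also described a canonical minimum cover, the dominant cover, in terms of the optimal vectors. These results support their cardinality algorithm [2], the weighted algorithm of Gijswijt and Pap [5], and the connection with non-commutative rank studied in [4, 10].

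The proof of the min-max formula in [1] has four steps. Linear programming duality supplies an optimal dual solution. Repeated uncrossing, as in [6, 9], turns its support into a chain. The structure of bases of a node-edge incidence matrix then gives half-integrality, and a last argument reduces the chain to two flats. For matroids, Gijswijt and Pap [5] streamline the middle steps with a quadratic potential and an induction on matrices, and obtain half-integral dual optima for all non-negative integer weights. Hirai's recent treatment of subspace lattices [8] also starts from an uncrossed dual solution.

Our proof uses none of the four steps. Among the non-negative vectors whose components have the desired sum, we take one whose worst constraint violation is least. If that violation were positive, one exchange of weight would show that the smallest and largest of the most violated flats form a cover cheaper than the minimum.

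The description of the dominant cover takes more work in [1]. It rests on an induced matroid intersection problem, Edmonds' intersection theorem, a construction that splices two feasible vectors, and the graph structure of extreme points. We know of no other proof in this generality. Here we replace these tools by two further applications of the min-max formula, one with a lowered right-hand side and one with a variable deleted. We do not address weighted objectives, half-integrality of extreme points, or algorithms.

Several of our ingredients are old. That the maximizers of a supermodular function form a lattice is familiar from Ore's work on deficiency [11]. Lowering a maximum by local shifts of weight is standard in load balancing [7]. Our change of right-hand side is modeled on the principal truncation of a matroid [12], and our use of a minimal support is in the spirit of Rado's proof of Hall's theorem [13]. We point out the elementary steps shared with [1] as they occur, and prove each of them.

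Section 2 defines the polyhedra and Section 3 records two standard facts. Section 4 proves the min-max formula, which is Theorem 4.1 of [1]. Section 5 proves the description of the dominant cover, which is Theorem 5.8 and Corollary 5.11 of [1].

## 2 2-Lattice Polyhedra

The data are a finite set $L$ of *lines*, a possibly infinite lattice $(\Gamma,\preceq)$ whose chains have bounded length, and the following functions:

- a submodular function $\beta:\Gamma\to\mathbb Z_+$, so that $\beta(S\wedge T)+\beta(S\vee T)\le\beta(S)+\beta(T)$;
- for each $\ell\in L$, a non-decreasing supermodular function $\alpha_\ell:\Gamma\to\{0,1,2\}$, so that $\alpha_\ell(S\wedge T)+\alpha_\ell(S\vee T)\ge\alpha_\ell(S)+\alpha_\ell(T)$.

For $x\in\mathbb R^L_+$ write $\alpha(S)x=\sum_{\ell}\alpha_\ell(S)x(\ell)$. The *cardinality* of $x$ is $|x|=\sum_\ell x(\ell)$, and its support is $\operatorname{supp}(x)$. The *2-lattice polyhedron* of these data is

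$$P(\alpha,\beta)=\{x\in\mathbb R^L_+:\ \alpha(S)x\le\beta(S)\text{ for all }S\in\Gamma\}.$$

As in [1], we adjoin to $\Gamma$ a least element $*$ on which $\beta$ and all the $\alpha_\ell$ vanish. This affects neither the hypotheses nor the polyhedron. The members of the enlarged lattice are the *flats*. Because chains are bounded, every family of flats has a meet and a join.

A pair $(S,T)$ of flats, possibly equal, *covers* a set $K\subseteq L$ if

$$\alpha_\ell(S)+\alpha_\ell(T)\ge2\quad\text{for all }\ell\in K.$$

It is a *cover* if it covers $L$, and it is *nested* if $S\preceq T$. Its *capacity* is $\frac12[\beta(S)+\beta(T)]$. If $(S,T)$ covers $K$, then so does the nested pair $(S\wedge T,S\vee T)$, whose capacity is no larger.

When a cover exists, $\tau$ denotes the minimum capacity of a cover. Thus $2\tau$ is a non-negative integer. We write $\Omega$ for the set of *maximum vectors*, those of largest cardinality in $P(\alpha,\beta)$, and $\Omega_{ext}$ for the extreme points among them.

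A nested minimum cover $(S^*,T^*)$ is *dominant* if $S^*\preceq S$ and $T\preceq T^*$ for every minimum cover $(S,T)$. There is at most one dominant cover.

### 2.1 Matching 2-Lattice Polyhedra

In this special case $\Gamma$ is an intersection-closed family of subsets of a possibly infinite set $\mathcal E$. It contains $\emptyset$ and $\mathcal E$ and is ordered by inclusion. For $X\subseteq\mathcal E$, let $\sigma(X)$ be the smallest member of $\Gamma$ containing $X$. The submodular function $\beta$ is increasing, with $\beta(\emptyset)=0$ and $\beta(\sigma(\{e\}))=1$ for $e\in\mathcal E$. Each line $\ell$ is a subset of $\mathcal E$ with $\beta(\sigma(\ell))=2$, and

$$\alpha_\ell(S)=\beta(\sigma(\ell)\cap S).$$

Then $P(\alpha,\beta)$ is a *matching 2-lattice polyhedron*. The empty set already has the properties of $*$, so we take $*=\emptyset$. The pair $(\emptyset,\mathcal E)$ is always a cover.

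"Increasing" is meant strictly. Except in Corollary 5.5, however, we need only that $\beta$ is non-decreasing and is strictly increasing on the flats inside each $\sigma(\ell)$. This weaker condition also admits the incidence polyhedra of [1], where $\beta$ is a matroid rank function on all subsets.

To check that $\alpha_\ell$ is supermodular, consider $\sigma(\ell)\cap S$ and $\sigma(\ell)\cap T$. If they are comparable, then $\alpha_\ell(S\wedge T)$ is the smaller of $\alpha_\ell(S)$ and $\alpha_\ell(T)$, and $\alpha_\ell(S\vee T)$ is at least the larger. If they are not, then $\alpha_\ell(S)=\alpha_\ell(T)=1$ and $\alpha_\ell(S\vee T)=2$.

## 3 Preliminaries

For $x\in\mathbb R^L_+$, feasible or not, define the *excess* of a flat $Z$ by

$$g_x(Z)=\alpha(Z)x-\beta(Z).$$

The flat $*$ has excess $0$, and a flat with $\beta(Z)>2|x|$ has negative excess. For any constant $c$, the flats with $\beta(Z)\le c$ give only finitely many distinct affine functions $x\mapsto g_x(Z)$, since their coefficients are bounded integers. Hence the maximum excess is attained and is non-negative. Likewise, the vectors of a given cardinality in $P(\alpha,\beta)$ form a polytope.

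The first lemma is the only structural fact that the min-max formula requires.

**Lemma 3.1** *For each $x\in\mathbb R^L_+$, the flats of maximum excess have a least and a greatest member.*

**Proof.** The function $g_x$ is supermodular. If $Z$ and $Z'$ attain its maximum $m$, then $g_x(Z\wedge Z')+g_x(Z\vee Z')\ge2m$, so $Z\wedge Z'$ and $Z\vee Z'$ attain it too. Since chains are bounded, there are a minimal and a maximal maximizer. By closure under meet and join, they are the least and the greatest. □

A vector $x\ge0$ lies in $P(\alpha,\beta)$ exactly when its maximum excess is $0$. In that case the flats of excess $0$ are called *tight*, and the greatest of them is the *closure* $cl(x)$.

The second lemma is the easy half of the formula.

**Lemma 3.2** *The cardinality of a vector $x\in P(\alpha,\beta)$ is at most the capacity of any cover $(S,T)$. If the two are equal, then $S,T\preceq cl(x)$.*

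**Proof.** We have $2|x|\le\alpha(S)x+\alpha(T)x\le\beta(S)+\beta(T)$, and equality makes both $S$ and $T$ tight. □

## 4 A Min-Max Formula

We now prove the other half.

**Theorem 4.1 ([1])** *If a 2-lattice polyhedron has a cover, then*

$$\max\{|x|:x\in P(\alpha,\beta)\}=\tau.$$

*If it has none, then $|x|$ is unbounded on $P(\alpha,\beta)$.*

**Proof.** If there is no cover, then two copies of the greatest flat fail to cover some line $\ell$. So $\alpha_\ell$ vanishes identically and $x(\ell)$ is unbounded.

Otherwise, by Lemma 3.2, it suffices to find a point of $P(\alpha,\beta)$ in the simplex $\Delta=\{x\in\mathbb R^L_+:|x|=\tau\}$. On $\Delta$, the maximum excess is the maximum of the finitely many affine functions $x\mapsto g_x(Z)$ with $\beta(Z)\le2\tau$. Choose $x\in\Delta$ so that this maximum $m$ is as small as possible and, subject to that, is attained by as few of these functions as possible.

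Suppose that $m>0$. Call the flats of excess $m$ *critical*. Let $S$ be the least and $T$ the greatest critical flat, and put

$$A=\{\ell\in\operatorname{supp}(x):\alpha_\ell(S)\ge1\},\qquad B=\{\ell\in L:\alpha_\ell(T)\le1\}.$$

The set $A$ is non-empty because $\alpha(S)x>\beta(S)\ge0$. The set $B$ is non-empty because otherwise $(*,T)$ would be a cover, giving $\beta(T)\ge2\tau=\alpha(T)x$.

Take any $a\in A$ and $b\in B$, possibly equal. Every critical flat $Z$ lies between $S$ and $T$, so

$$\alpha_a(Z)\ge1\ge\alpha_b(Z).\tag{4.1}$$

Move a small weight $\epsilon>0$ from $x(a)$ to $x(b)$. The vector stays in $\Delta$, and the functions that were below $m$ stay below $m$. By (4.1), no critical flat gains excess. By the choice of $x$, then, none loses excess, so (4.1) holds with equality. Since $a$ and $b$ were arbitrary,

$$\alpha_\ell(S)=\alpha_\ell(T)=1\quad\text{for all }\ell\in A\cup B.$$

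Lines outside $B$ have $\alpha_\ell(T)=2$, so $(S,T)$ is a cover. Lines in $\operatorname{supp}(x)\setminus A$ have $\alpha_\ell(S)=0$, so $\alpha_\ell(S)+\alpha_\ell(T)\le2$ throughout $\operatorname{supp}(x)$. Therefore

$$\alpha(S)x+\alpha(T)x\le2\tau\le\beta(S)+\beta(T).$$

This is impossible, since $S$ and $T$ both have positive excess. Hence $m=0$ and $x\in P(\alpha,\beta)$. □

We turn to the structure of minimum covers, and assume from now on that a cover exists. Fix a minimum cover $(S_0,T_0)$ with $T_0$ maximal among all flats that occur in minimum covers. It is nested, because $(S_0\wedge T_0,S_0\vee T_0)$ is also a minimum cover and so $S_0\vee T_0=T_0$.

Lemma 4.2 says that, for any flat $W$ strictly above $T_0$, all constraints from $W$ upward can be tightened by one unit without lowering the optimum. Throughout, $\Omega$ and $cl$ refer to the original function $\beta$.

**Lemma 4.2** *Let $W\succ T_0$ and define*

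$$\beta'(Z)=\begin{cases}\beta(Z)-1&\text{if }Z\succeq W,\\ \beta(Z)&\text{otherwise.}\end{cases}$$

*Then $P(\alpha,\beta')$ is a 2-lattice polyhedron, and $(S_0,T_0)$ is a minimum cover for it, still of capacity $\tau$. Every maximum vector $x$ of $P(\alpha,\beta')$ lies in $\Omega$ and satisfies $W\not\preceq cl(x)$.*

**Proof.** The indicator function of $\{Z:Z\succeq W\}$ is supermodular, since this set is closed upward and under meets. So $\beta'$ is submodular.

If $Z\succeq W$, then $(S_0,Z)$ is a cover, and it is not minimum by the choice of $T_0$. Thus $\beta(Z)\ge\beta(T_0)+1$. Since $(T_0,T_0)$ is also a cover,

$$\beta'(Z)\ge\beta(T_0)\ge\tau\quad\text{for all }Z\succeq W.\tag{4.2}$$

In particular, $\beta'$ is non-negative.

We claim that $\beta'(C)+\beta'(D)\ge2\tau$ for every cover $(C,D)$. If neither flat is $\succeq W$, the sum has not changed. If exactly one is, the cover is not minimum for $\beta$, so the sum was at least $2\tau+1$ and has dropped by one. If both are, the claim follows from (4.2). The capacity of $(S_0,T_0)$ is unchanged, so it remains a minimum cover.

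By Theorem 4.1, a maximum vector $x$ of $P(\alpha,\beta')$ has cardinality $\tau$, and so lies in $\Omega$. It satisfies $\alpha(Z)x\le\beta(Z)-1$ for all $Z\succeq W$, so none of these flats is $cl(x)$. □

This identifies $T_0$, with no matching hypothesis.

**Corollary 4.3** *In every 2-lattice polyhedron that has a cover, $T_0=\bigwedge_{x\in\Omega}cl(x)$.*

**Proof.** Let $W$ be this meet. Theorem 4.1 and Lemma 3.2 give $T_0\preceq W$, and Lemma 4.2 rules out $T_0\prec W$. □

## 5 The Dominant Cover

To pass from $\Omega$ to $\Omega_{ext}$, we choose the vector in Lemma 4.2 to have minimal support. The two lemmas that analyze this choice hold in any 2-lattice polyhedron. The first is the covering part of Lemma 4.7 of [1].

**Lemma 5.1** *If the nested pairs $(S,T)$ and $(S',T')$ cover $K\subseteq L$, then so do $(S\wedge S',T\vee T')$ and $(S\vee S',T\wedge T')$.*

**Proof.** Fix $\ell\in K$, and let $p,q,r,s$ be the values of $\alpha_\ell$ on $S\wedge S'$, $S\vee S'$, $T\wedge T'$ and $T\vee T'$, respectively. Both $q$ and $r$ lie between $p$ and $s$, and supermodularity gives $p+q+r+s\ge4$. If $p+s\le1$, then $p=0$ and $q,r,s\le1$. If $q+r\le1$, then $p=0$ and $s\le2$. In either case the total is at most $3$, a contradiction. □

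The next lemma supplies the only integrality property we need.

**Lemma 5.2** *Let $(S,T)$ be a nested minimum cover of a 2-lattice polyhedron, and let $x$ be a maximum vector whose support is inclusion-wise minimal. Then $x(\ell)\ge1$ for each $\ell\in\operatorname{supp}(x)$ with $\alpha_\ell(S)\ge1$.*

**Proof.** No maximum vector is supported in $K=\operatorname{supp}(x)\setminus\{\ell\}$. So Theorem 4.1, applied to the line set $K$, gives a pair $(S',T')$ that covers $K$ and has capacity less than $\tau$. We may take it to be nested.

By submodularity, the capacities of the two pairs produced by Lemma 5.1 add up to less than $2\tau$. One of these pairs, say $(C,D)$, therefore has $\beta(C)+\beta(D)\le2\tau-1$. It covers $K$. Each of the two pairs has a member $\succeq S$, so $\alpha_\ell(C)+\alpha_\ell(D)\ge1$. Hence

$$2\tau-x(\ell)\le\alpha(C)x+\alpha(D)x\le\beta(C)+\beta(D)\le2\tau-1.\qquad\square$$

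In a matching 2-lattice polyhedron, a line of weight at least one spans a tight flat. This leads to the extreme vector we want.

**Lemma 5.3** *In a matching 2-lattice polyhedron, let $W$ be a flat with $W\supsetneq T_0$. Then there is $z\in\Omega_{ext}$ such that $cl(z)$ contains every line of $\operatorname{supp}(z)$ but does not contain $W$.*

**Proof.** Take $\beta'$ from Lemma 4.2, and let $x$ be a maximum vector of $P(\alpha,\beta')$ with minimal support. Then $x\in\Omega$, and $F=cl(x)$ contains $T_0$ but not $W$.

Let $\ell\in\operatorname{supp}(x)$. If $\alpha_\ell(S_0)=0$, then $\alpha_\ell(T_0)=2$, so $\sigma(\ell)\subseteq T_0\subseteq F$. Otherwise Lemma 5.2, applied to $P(\alpha,\beta')$, gives $x(\ell)\ge1$. Then $\alpha(\sigma(\ell))x\ge2=\beta(\sigma(\ell))$, so $\sigma(\ell)$ is tight and again lies in $F$. Thus $F$ contains every line of $\operatorname{supp}(x)$, and $\beta(F)=\alpha(F)x=2\tau$.

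The face $\Omega$ is a polytope, so $x$ is a convex combination of members of $\Omega_{ext}$. Let $z$ be one with a positive coefficient. Then $\operatorname{supp}(z)\subseteq\operatorname{supp}(x)$, so $\alpha(F)z=2\tau=\beta(F)$ and $F\subseteq cl(z)$. This inclusion gives

$$\alpha(cl(z))x=2\tau\ge\alpha(cl(z))z=\beta(cl(z)).$$

So $cl(z)$ is tight for $x$, and hence $cl(z)=F$. □

We can now prove the characterization. The existence of a dominant cover is part of the conclusion.

**Theorem 5.4 ([1])** *For a matching 2-lattice polyhedron, put*

$$T^*=\bigcap_{x\in\Omega}cl(x),\qquad S^*=\sigma\Big(\bigcup\{\sigma(\ell)\cap T^*:\ \ell\in L,\ \alpha_\ell(T^*)=1\}\Big).$$

*The pair $(S^*,T^*)$ is the dominant cover, and*

$$T^*=\bigcap_{x\in\Omega_{ext}}cl(x).$$

**Proof.** By Corollary 4.3, $T^*=T_0$. The intersection over $\Omega_{ext}$ is a flat containing $T_0$, and by Lemma 5.3 the containment cannot be proper.

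We identify the smaller flat as in Lemma 5.1 of [1]. Let $(S,T)$ be any minimum cover. By Theorem 4.1 and Lemma 3.2, $S,T\subseteq T^*$. If $\alpha_\ell(T^*)=1$, the covering condition therefore forces $\alpha_\ell(S)=1$. The flats $\sigma(\ell)\cap S\subseteq\sigma(\ell)\cap T^*$ then have the same value of $\beta$, so they are equal. It follows that $S^*\subseteq S$.

It remains to see that $(S^*,T^*)$ is a nested minimum cover. Since $(S_0,T^*)$ is a nested cover, every line has $\alpha_\ell(T^*)\ge1$. Those with $\alpha_\ell(T^*)=1$ have $\alpha_\ell(S^*)\ge1$ by definition, so $(S^*,T^*)$ is a cover. By the previous paragraph $S^*\subseteq S_0$, so this cover is nested and has capacity at most $\tau$. □

Gijswijt and Pap [5] use a form of this theorem in which $cl(x)$ is replaced by the span of the support. That form follows as well.

**Corollary 5.5** *For a matching 2-lattice polyhedron with $\beta$ strictly increasing, let $sp(x)$ be the smallest flat containing all lines of $\operatorname{supp}(x)$. Then*

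$$T^*=\bigcap_{x\in\Omega}sp(x)=\bigcap_{x\in\Omega_{ext}}sp(x).$$

**Proof.** For $x\in\Omega$ we have

$$\beta(cl(x))=\alpha(cl(x))x=\alpha(cl(x)\cap sp(x))x\le\beta(cl(x)\cap sp(x)),$$

so $cl(x)\subseteq sp(x)$. Both intersections therefore contain $T^*$. If either were a larger flat $W$, Lemma 5.3 would give $z\in\Omega_{ext}$ with $sp(z)\subseteq cl(z)$ and $W\not\subseteq cl(z)$. This contradicts $W\subseteq sp(z)$. □

Corollary 4.3 needs no matching hypothesis, but its version for $\Omega_{ext}$ can fail without one.

**Example 1** Take two lines and the lattice $R\prec W\prec Z_1,Z_2\prec U$, in which only $Z_1$ and $Z_2$ are incomparable. Define $\alpha$ and $\beta$ by the constraints

$$\begin{aligned}
R:&\quad x_1+x_2\le2, &\qquad Z_1:&\quad 2x_1+x_2\le4, &\qquad U:&\quad 2x_1+2x_2\le5,\\
W:&\quad x_1+x_2\le3, & Z_2:&\quad x_1+2x_2\le4.
\end{aligned}$$

The coefficients are non-decreasing, and the constraints for $Z_1$ and $Z_2$ have the same sum as those for $W$ and $U$. So this is a 2-lattice polyhedron. Here $\Omega$ is the segment from $(2,0)$ to $(0,2)$. Its endpoints have closures $Z_1$ and $Z_2$, and its other points have closure $R$. The meet of the closures is thus $R$ over $\Omega$, but $W$ over $\Omega_{ext}$.

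## References

[1] S. Chang, D. C. Llewellyn and J. H. Vande Vate, "2-Lattice Polyhedra: Duality," manuscript, September 1997. Statement numbers refer to this version. See also "Two-Lattice Polyhedra: Duality and Extreme Points," *Discrete Mathematics* **237** (2001) 63–95.

[2] S. Chang, D. C. Llewellyn and J. H. Vande Vate, "Matching 2-Lattice Polyhedra: Finding a Maximum Vector," *Discrete Mathematics* **237** (2001) 29–61.

[3] J. Edmonds, "Submodular Functions, Matroids and Certain Polyhedra," in: *Combinatorial Structures and their Applications* (Gordon and Breach, New York, 1970) 69–87.

[4] C. Franks, T. Soma and M. X. Goemans, "Shrunk Subspaces via Operator Sinkhorn Iteration," arXiv:2207.08311 (2022).

[5] D. Gijswijt and G. Pap, "An Algorithm for Weighted Fractional Matroid Matching," *Journal of Combinatorial Theory, Series B* **103** (2013) 509–520; arXiv:0806.1818.

[6] H. Gröflin and A. Hoffman, "On Lattice Polyhedra II: Generalization, Construction and Examples," *Annals of Discrete Mathematics* **15** (1982) 189–204.

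[7] B. Hajek, "Performance of Global Load Balancing by Local Adjustment," *IEEE Transactions on Information Theory* **36** (1990) 1398–1414.

[8] H. Hirai, "Horospherically Convex Optimization for Fractional Subspace Packing and its Applications," arXiv:2608.13972 (2026).

[9] A. Hoffman and D. Schwartz, "On Lattice Polyhedra," in: *Combinatorics* (Keszthely, 1976), Colloquia Mathematica Societatis János Bolyai **18**, 593–598.

[10] T. Oki and T. Soma, "Algebraic Algorithms for Fractional Linear Matroid Parity via Non-commutative Rank," arXiv:2207.07946 (2022).

[11] O. Ore, "Graphs and Matching Theorems," *Duke Mathematical Journal* **22** (1955) 625–639.

[12] J. Oxley, *Matroid Theory*, second edition (Oxford University Press, 2011).

[13] R. Rado, "Note on the Transfinite Case of Hall's Theorem on Representatives," *Journal of the London Mathematical Society* **42** (1967) 321–324.

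[14] J. H. Vande Vate, "Fractional Matroid Matchings," *Journal of Combinatorial Theory, Series B* **55** (1992) 133–145.
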